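# Which Matching Rates Can Destroy Cooperation in Threshold Public Projects?

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a sponsor offer matching funds without risk of ruining a project that could have succeeded unaided? We study this question for pure Nash equilibria of the pivotal participation game of Chen, Tao and Yu, under their budget constraint on the matching rate.

We prove that a rate preserves the existence of a cooperative equilibrium in every game if and only if it is an integer. We then ask which rates can be harmful together. Our main theorem assigns to every game an integer $N$ such that each of its harmful rates $\rho\ge1$ can also harm $N$ identical agents. The cutoff $1$ is best possible. We characterize the finite menus of rates that always contain a harmless one, both for menus of rates at least $1$ and for menus of any two rates. Finally, if cooperation is possible without a match, then a cooperative equilibrium under a positive integer rate can be found in polynomial time, although finding one without the match is NP-hard.

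## 1 Introduction

Suppose a foundation wants to help a village raise the fixed sum needed for a clinic. It knows little about the donors, so it promises to add $\rho$ for each unit they give. The villagers might have managed alone. Could the promise leave them unable to cooperate? Is any rate free of this risk?

Chen, Tao and Yu [4] model such projects by the *pivotal participation game*. They show that deciding whether a cooperative equilibrium exists is NP-complete, and they compute nearly cheapest interventions for a sponsor who knows the game. They also give an example in which the rate $1/4$ removes every cooperative equilibrium. We ask which rates can do this. Throughout, equilibria are pure and rates satisfy the budget constraint of [4].

We first show that the rates that never do harm are exactly the integers (Corollary 3.4). These include the 1-to-1, 2-to-1 and 3-to-1 matches used in fundraising [7]. Other rates can protect each other: for instance, no game is harmed by both $\rho$ and $1/\rho$. We call a finite menu of rates *safe* if no game is harmed by all of them, and we determine the safe pairs (Theorem 3.5).

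Our main result is that, from the 1-to-1 match upward, identical agents are the worst case (Theorem 4.1). For every game there is one integer $N$ such that, for each harmful $\rho\ge1$, some integer multiple of $1+\rho$ lies strictly between $N-1$ and $N$. This determines all safe menus of rates at least $1$ (Corollary 4.2). Both statements fail if the cutoff $1$ is lowered by any amount (Theorem 4.7).

Finally, we give an algorithm for finding the equilibria that these results guarantee (Theorem 5.1). We also determine which increasing Lipschitz schedules are safe when reward levels are small (Theorem 5.2).

**Related works.** Threshold games with binary contributions go back to Palfrey and Rosenthal [9]. The closest work is [4], whose two examples of harm are the only results on our question that we know.

For identical agents, the question concerns common terms of Beatty sequences. For two irrational rates, that special case is the disjointness criterion of Skolem and Bang [1, 12]. For rational rates it is related to proportionally modular semigroups [5]. Our work lies in passing to arbitrary endowments and reward levels.

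The *periods* in Section 4 are the quotas of homogeneous weighted majority games. We borrow the idea of recursively removing the largest players from Rosenmüller's analysis of those games [11]. We must handle many quotas at once, each only approximately homogeneous. Proposition 4.5 adapts the Euclidean argument for the Fine–Wilf theorem [3, 6], and Proposition 4.6 is a balancedness statement in the spirit of Peleg's work on constant-sum games [10].

Our algorithm combines the candidate sets of [4] with the subset-sum device of keeping the two extremes of each cell [8]. Optimization over minimal knapsack covers is studied in [2].

## 2 Model

A game has $n$ agents and a threshold $\tau>0$. Agent $i$ has an endowment $e_i>0$ and a reward level $m_i\in(0,1)$, and contributes everything or nothing. For a set $T$ of agents, let $e(T)=\sum_{i\in T}e_i$ be its *total*. If $T$ contributes and the matching rate is $\rho\ge0$, agent $i$ receives

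$$e_i\mathbf 1[i\notin T]+m_i(1+\rho)e(T)\,\mathbf 1[(1+\rho)e(T)\ge\tau].$$

A *cooperative equilibrium* is a pure Nash equilibrium with $(1+\rho)e(T)\ge\tau$.

We usually describe a rate by the agents' *share* $\alpha=1/(1+\rho)$ of the funding. The rate and its share are *admissible* if $\alpha>\max_i m_i$. This is the budget constraint of [4]. It ensures that an agent who cannot affect success prefers not to contribute.

Let $l_i=\max\{\tau,e_i/m_i\}$. As observed in [4], a nonempty set $T$ is a cooperative equilibrium at an admissible share $\alpha$ if and only if

$$\alpha l_i\le e(T)<\alpha\tau+e_i\qquad\text{for all }i\in T.\tag{1}$$

The right inequality says that $i$ is pivotal. The left says that the project succeeds and repays her endowment.

**Definition 2.1.** A game is *cooperative* if it has a cooperative equilibrium at rate $0$. An admissible rate, or its share, is *harmful* to a cooperative game if there is no cooperative equilibrium at that rate. A *menu* is a nonempty finite set of positive rates. It is *safe* if there is no game to which all its rates are harmful.

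Safety allows the set of contributors to change when the match is introduced.

**Example 2.2.** In the example of [4], $\tau=9$ and three agents have $e_i=4$ and $m_i=4/11$. All three cooperate at rate $0$. At rate $1/4$, condition (1) reads $8.8\le e(T)<11.2$, which is impossible. At rate $1$ it reads $5.5\le e(T)<8.5$, so any two agents cooperate.

## 3 Harmful Rates and Nash Equilibria

Fix an order of the agents by nonincreasing endowment. Sets of agents are always listed in this order, and *prefixes* refer to it.

Let $S$ be a cooperative equilibrium at rate $0$, and write $E=e(S)$ and $d=E-\tau$. By (1),

$$0\le d<e_i\quad\text{and}\quad l_i\le E\qquad\text{for all }i\in S.\tag{2}$$

An admissible share *breaks* $S$ if no subset of $S$ is a cooperative equilibrium at that share. In particular, every harmful share breaks $S$.

An interval $[x,y)$ with $0<x<y$ is a *trap* for a set $R$ if every $T\subseteq R$ with $e(T)\ge x$ has a prefix whose total lies in $[x,y)$.

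**Proposition 3.1.** *If $\alpha$ breaks $S$, then $d>0$ and $[\alpha\tau,\alpha E)$ is a trap for $S$.*

*Proof.* Let $T\subseteq S$ have $e(T)\ge\alpha\tau$, and let $P$ be its shortest prefix with $e(P)\ge\alpha\tau$. The last member of $P$ has the smallest endowment, so $P$ satisfies all the right inequalities in (1). Some left inequality must therefore fail, giving $e(P)<\alpha l_i\le\alpha E$. Taking $T=S$ also shows that $d>0$. ∎

For $N\ge2$, define

$$H_N=\bigcup_{j=1}^{N-1}\Big(\frac jN,\frac j{N-1}\Big).$$

These intervals are disjoint and have length at most $1/N$. A share $\alpha<1$ lies in $H_N$ exactly when $\alpha(N-1)<j<\alpha N$ for some integer $j$. Equivalently, the fractional part of $N\alpha$ lies in $(0,\alpha)$.

**Proposition 3.2.** *In a cooperative game with identical agents, all harmful shares lie in $H_N$ for $N=|S|$. Conversely, for every finite subset of $H_N$, there is a game with $N$ identical agents to which all its members are harmful.*

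*Proof.* Scale the common endowment to $1$. Then $E=N\ge2$ and $\tau>N-1$. For a harmful $\alpha$, Proposition 3.1 gives an integer in $[\alpha\tau,\alpha N)$, so $\alpha\in H_N$.

Conversely, take $e_i=1$, $m_i=1/N$ and $\tau=N-1+\varepsilon$. All $N$ agents cooperate at rate $0$, and every share in $H_N$ is admissible. For small $\varepsilon>0$, each of the given shares has an integer $j$ with $\alpha\tau\le j<\alpha N$. Condition (1) would then require $j<|T|<j+1$. ∎

### 3.1 Integer Rates

**Theorem 3.3.** *Admissible shares $\alpha_1,\dots,\alpha_k$ with sum $1$, repetitions allowed, cannot all break $S$.*

*Proof.* Suppose they do. For $j=1,\dots,k$, remove from what remains of $S$ a prefix with total in $[\alpha_j\tau,\alpha_jE)$. Proposition 3.1 permits this, since a total of at least $(1-\sum_{i<j}\alpha_i)E\ge\alpha_jE$ remains before step $j$. The total removed lies in $[\tau,E)$. The agents left over therefore have total in $(0,d]$, contradicting (2). ∎

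**Corollary 3.4.** *A single rate $\rho>0$ is safe if and only if it is an integer.*

*Proof.* If $\rho$ is an integer, apply Theorem 3.3 to $1+\rho$ copies of its share. Otherwise its share lies in $H_N$ for $N=\lceil1+\rho\rceil$, and Proposition 3.2 applies. ∎

### 3.2 Pairs of Rates

**Theorem 3.5.** *A menu of two rates with shares $\alpha,\beta$ is safe if and only if $a\alpha+b\beta=1$ for some nonnegative integers $a,b$.*

The rates $\rho$ and $1/\rho$ satisfy this condition with $a=b=1$.

*Proof.* Sufficiency follows from Theorem 3.3. Suppose the menu is safe, and let $\Gamma$ be the closure of the group

$$\{(i/\alpha+k,\ j/\beta+k):i,j,k\in\mathbb Z\}.$$

If $\Gamma$ met $(0,1)^2$, some $i/\alpha$ and $j/\beta$ would lie in a common interval $(N-1,N)$ with $N\in\mathbb Z$. After negating both if necessary, they are positive. Then $N\ge2$ and $\alpha,\beta\in H_N$, contrary to Proposition 3.2. So $\Gamma$ misses $(0,1)^2$.

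A proper closed subgroup spanning $\mathbb R^2$ is either a lattice or a union of equally spaced parallel lines. In each case we find $\lambda\in[0,1]$ such that $\phi(v)=\lambda v_1+(1-\lambda)v_2$ is integer-valued on $\Gamma$.

In the lattice case, $(1,1)$ is primitive, so it forms a basis with some $u$. The closed interval between $u_1$ and $u_2$ contains an integer, since otherwise some $u-k(1,1)$ would lie in $(0,1)^2$. Choose $\lambda$ so that $\phi(u)$ is that integer.

In the other case, the line through the origin misses $(0,1)^2$, so it is the kernel of such a $\phi$. The group $\phi(\Gamma)$ contains $1$ and misses $(0,1)$, so it equals $\mathbb Z$.

Now take $a=\phi(1/\alpha,0)=\lambda/\alpha$ and $b=\phi(0,1/\beta)=(1-\lambda)/\beta$. ∎

## 4 Rates of at Least One

We now show that, at rates $\rho\ge1$, heterogeneity creates no new combinations of harmful rates.

**Theorem 4.1.** *Let $S$ be a cooperative equilibrium at rate $0$ of any game. There is an integer $N\ge2$ such that every share $\alpha\le1/2$ that breaks $S$ lies in $H_N$. In particular, $H_N$ contains the share of every harmful rate $\rho\ge1$.*

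The integer $N$ need not be the number of contributors. Together with Proposition 3.2, the theorem gives the following characterization.

**Corollary 4.2.** *A menu of rates that are all at least $1$ is safe if and only if no $H_N$ contains all its shares.*

With three rates, this yields safe menus that Theorem 3.3 does not explain.

**Example 4.3.** The rates $13/6$, $11/8$ and $10/9$ have shares $6/19$, $8/19$ and $9/19$. No nonnegative integer combination of these shares equals $1$. Hence any two of the rates can be harmful together.

However, $a/19\in H_N$ requires $0<(aN\bmod19)<a$. For $a=6$, this forces $N\equiv4,7,10,13$ or $16\pmod{19}$. Only $N\equiv10$ also works for $a=8$, and it fails for $a=9$. So no game is harmed by all three rates.

The proof of Theorem 4.1 has two parts. We first group the agents into blocks and assign integer sizes to the blocks. The sum of the sizes will be $N$. We then compare sizes with endowments by averaging.

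### 4.1 From Endowments to Integers

For a finite list $X$ of positive integers, write $b(X)$ for its sum. Sublists keep their order but need not be consecutive. A positive integer $r$ is a *period* of a list if every sublist with sum at least $r$ has a prefix with sum exactly $r$. We use four immediate facts.

- A period of a list is a period of every sublist.
- No entry exceeds a period.
- A sum of periods is a period.
- If $r$ is a period and a prefix with sum $p<r$ is deleted, then $r-p$ is a period of the remainder.

**Proposition 4.4.** *Let $R$ be a nonempty set of agents whose endowments exceed $d>0$. Consider a nonempty finite family of traps for $R$, each of length at most $d/2$. Suppose the right endpoints of any two different members sum to at most $e(R)$.*

*Then $R$ can be cut into consecutive nonempty blocks $B_1,\dots,B_t$ with positive integer sizes $b_1,\dots,b_t$, where $b_t=1$, and the traps $I$ can be given positive integer labels $r_I$ with greatest common divisor $1$, so that the following hold. All sizes and labels are at most $2^{|R|}$. For every trap $I=[x,y)$ in the family and every union $T$ of blocks, with $b(T)$ the sum of their sizes:*

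*(a) $r_I$ is a period of $(b_1,\dots,b_t)$;*

*(b) if $b(T)\le r_I$, then $e(T)<y$;*

*(c) if $b(T)=r_I$ and $T$ omits $B_t$, then $e(T)\ge x$.*

*Proof.* We use induction on $|R|$. Let $z$ be the last agent of $R$.

Suppose there is only one trap $[x,y)$. While the remaining agents other than $z$ have total at least $x$, cut off a prefix of them with total in $[x,y)$. What remains, including $z$, is the last block. Its proper prefixes have totals below $x$, so the trap property makes its total less than $y$. Set the label and all sizes to $1$.

Now suppose there are at least two traps. Each has right endpoint below $e(R)$, so it contains the total of a nonempty proper prefix of $R$. Let $B$ be the shortest prefix arising in this way, and put $w=e(B)$ and $R'=R\setminus B$. Call a trap *low* if it contains $w$, and *high* otherwise. High traps lie entirely above $w$.

The intersection $I_0=[x_0,y_0)$ of the low traps is a trap. Indeed, a set with total at least $x_0$ has a prefix total in each low trap. These totals are all within $d/2$ of $w$, so they coincide.

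For a high trap $I$, the translate $I-w$ is a trap for $R'$, as we see by placing $B$ in front of a subset of $R'$. The family consisting of $I_0$ and these translates satisfies the hypotheses for $R'$. For the endpoint condition, note that $y_0$ is the right endpoint of a low trap, and that in every pair at least one endpoint has decreased by $w$.

Apply induction to this family, and write $r_0$ for the label of $I_0$. Add $B$ as a first block of size $r_0$. Give each low trap the label $r_0$, and each high trap $I$ the label $r_0+r_{I-w}$. The greatest common divisor is unchanged, and the largest label at most doubles.

For a low trap, (a)–(c) are inherited from $I_0$ when $T\subseteq R'$. They are immediate when $T$ contains $B$. For a high trap $I=[x,y)$ and $T\supseteq B$, they are inherited from $I-w$.

It remains to treat a high trap and $T\subseteq R'$. Property (a) holds because a sum of periods is a period. If $b(T)\le r_I$, use the period $r_0$ to split $T$ into two unions of blocks, of sizes at most $r_0$ and $r_{I-w}$. Then

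$$e(T)<y_0+(y-w)\le y+d/2\le x+d.$$

Every proper prefix of the set of agents $T$ therefore has total below $x$. The trap property gives $e(T)<y$, proving (b).

In the situation of (c), the two parts have sizes exactly $r_0$ and $r_{I-w}$. Hence

$$e(T)\ge x_0+(x-w)>x-d/2\ge y-d.$$

Since $z\notin T$, we get $e(T\cup\{z\})>y$. The prefix of $T\cup\{z\}$ with total in $I$ must then be a prefix of $T$. So $e(T)\ge x$. ∎

### 4.2 Averaging

A *fractional $r$-partition* of a list assigns nonnegative weights to its sublists of sum $r$, so that each entry is covered with total weight $1$. The sum of the weights is its *mass*. If the list has sum $M$, the mass is necessarily $M/r$.

The *head* of a list is the shortest prefix containing all entries larger than $1$.

**Proposition 4.5.**

*(i) A list with periods $r,r'$ and sum $r+r'$ has a fractional $r$-partition.*

*(ii) Let $\mathcal P$ be a finite set of periods of a list, with greatest common divisor $1$, minimum $p$ and maximum $q$. The sum $L$ of the head satisfies $L\le p+q$. It also satisfies $L\le r+\max\{p,q-p\}$ for each $r\in\mathcal P$ with $r>p$.*

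*Proof.* (i) The conclusion says that some random sublist of sum $r$ contains every entry with the same probability. Taking complements shows that this is symmetric in $r$ and $r'$, so assume $r\le r'$. Delete the prefix of sum $r$. The remainder either has sum $r$, or has sum $r'$ and periods $r$ and $r'-r$. By induction on the sum, it has a fractional $r$-partition. Add the deleted prefix with weight $1$.

(ii) We use induction on $p+q$. If $p=1$, the head is empty. If the list has sum below $p$, both bounds are trivial. Otherwise $p<q$, and deleting the prefix of sum $p$ leaves a list with periods

$$\mathcal P'=\{p\}\cup\{r-p:r\in\mathcal P,\ r>p\}.\tag{3}$$

Their greatest common divisor is $1$, their maximum is $\max\{p,q-p\}$, and their minimum is at most $\min\{p,q-p\}$. Induction gives

$$L\le p+\min\mathcal P'+\max\mathcal P'\le p+q.$$

The second bound follows from $\min\mathcal P'\le r-p$. ∎

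**Proposition 4.6.** *Let $\mathcal P,p,q$ be as in Proposition 4.5(ii), for a list with sum $M\ge2q$. The list has a fractional $r$-partition for every $r\in\mathcal P$ with $r>p$. If $M\ge3p$, it also has one for $r=p$.*

*Proof.* If $p=1$, all entries equal $1$ and uniform weights work. So assume $1<p<q$.

Call a weighting of the sublists of sum $r$ a *head cover* if it covers each entry of the head with weight exactly $1$. It suffices to find a head cover of mass $M/r$. Indeed, the entries outside the head all equal $1$, so we may average over their permutations. They are then covered equally, and counting the total sum shows that each is covered with weight $1$.

Head covers form a convex set. We therefore need one of mass at most $M/r$ and one of mass at least $M/r$.

For the first, take the prefix of sum $r+q$. By Proposition 4.5, it contains the head and has a fractional $r$-partition. The mass is $(r+q)/r\le M/r$.

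If $M-L\ge r$, we can raise the mass freely by weighting a sublist outside the head. So we may assume

$$q-p\le M-L<r.\tag{4}$$

*Case $r>p$.* Put $g=M-2r$. If $g=0$, then $r=q$ and the first cover already has mass $M/r$. Assume $g>0$.

Cut the list into consecutive parts $P,C,D,U$. Here $b(P)=p$, $b(C)=r$, and $D$ consists of the head entries after $C$, if there are any. Thus $U$ consists of ones, and $b(U)\ge M-p-q\ge q-p$.

Put $h=b(D)=\max\{0,L-p-r\}$. Proposition 4.5(ii) and (4) give $L\le p+q$ and $L\le2r$. Consequently,

$$h\le q-r\le g\qquad\text{and}\qquad h\le r-p.$$

Every entry after $P$ is at most $r-p$, since $r-p$ is a period there.

Repeatedly cut from $C$ a shortest prefix of sum at least $g$, for as long as possible. This gives pieces $Q_1,\dots,Q_k$ with $kg\le r$. Let $Q_0$ consist of the rest of $C$ together with $D$. For $0\le i\le k$,

$$h\le b(Q_i)<g+r-p=M-r-p.\tag{5}$$

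We have $k\ge1$. Otherwise (5) would give $r+h<M-r-p$, and hence $M-L>r$, contrary to (4).

By (5), the sublist $(C\cup D)\setminus Q_i$ has sum at most $r$, and adding all of $U$ raises its sum above $r$. Pad it to sum $r$ with ones from $U$, and give it weight $1/k$. Do this for $i=0,\dots,k$. Also pad $P$ with $r-p$ ones from $U$, and give it weight $1$. The result is a head cover of mass

$$2+1/k\ge2+g/r=M/r.$$

*Case $r=p$.* By (4), $q<2p$. Delete the prefix of sum $p$. The remainder has sum at least $2p$, and its set of periods (3) has maximum $p$ and minimum below $p$. By the assertion already proved, it has a fractional $p$-partition. Add the deleted prefix with weight $1$. ∎

*Proof of Theorem 4.1.* First let $A$ be a nonempty finite set of shares that are at most $1/2$ and break $S$. Theorem 3.3 gives $1/2\notin A$. If all members of $A$ exceed $1/3$, then $A\subseteq H_3$. So assume $\min A\le1/3$.

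The traps $[\alpha\tau,\alpha E)$ for $\alpha\in A$ have lengths at most $d/2$ and right endpoints at most $E/2$. Apply Proposition 4.4 with $R=S$. Let $r_\alpha$ be the labels, and put $N=b_1+\dots+b_t$.

If $k$ is a positive integer with $k\alpha\le1$, then $kr_\alpha<N$. Otherwise, (a) would split $S$ into at most $k$ unions of blocks, each of size at most $r_\alpha$. Then (b) would give $E<k\alpha E\le E$.

Taking $k=2$ and $k=3$, we find that the least label $p$ and the greatest label $q$ satisfy $N-1\ge\max\{2q,3p\}$. So Proposition 4.6 applies both to $(b_1,\dots,b_t)$ and to $(b_1,\dots,b_{t-1})$, whose sums are $N$ and $N-1$.

Fix $\alpha\in A$. Summing (b) over a fractional $r_\alpha$-partition of the first list gives

$$E<\frac N{r_\alpha}\,\alpha E.$$

Summing (c) over one of the second list, and using $e(B_t)>d$, gives

$$\tau>E-e(B_t)\ge\frac{N-1}{r_\alpha}\,\alpha\tau.$$

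Thus $\alpha(N-1)<r_\alpha<\alpha N$, and $A\subseteq H_N$.

In all cases $N\le\max\{3,|S|2^{|S|}\}$, a bound independent of $A$. If each of these finitely many $H_N$ missed some breaking share that is at most $1/2$, the missed shares would form a finite set contradicting what we just proved. So one $H_N$ contains them all. ∎

### 4.3 Rates Below One

**Theorem 4.7.** *For every $\rho_0<1$, there is a menu of rates at least $\rho_0$ that is not safe, although no $H_N$ contains all its shares.*

*Proof.* Fix an integer $g\ge5$, and put $u=2g+1$, $v=2g+3$ and $K=u+v+1$. Consider the list consisting of $u$, then $g$ twos, then four ones. Its sum is $K$, and both $u$ and $v$ are periods. We call its entries *nominal* endowments.

For a small rational $\eta\in(0,1/7)$, obtain the true endowments by adding $3\eta$ to the first entry and $\eta$ to each of the ones. Put $E=K+7\eta$, $\tau=E-1$ and $m_i=e_i/E$. The set of all agents is a cooperative equilibrium at rate $0$. Let

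$$J_1=\Big[\frac uK,\frac u\tau\Big],\qquad J_2=\Big[\frac{v+7\eta}E,\frac v\tau\Big],\qquad J=J_1\cup J_2.$$

Shares in $J$ correspond to rates at least $u/v$, which exceeds $\rho_0$ for large $g$.

*Every share in $J$ is harmful.* Since $u/K>3/7$, each $\alpha\in J$ satisfies $\alpha E>u+3\eta$ and is therefore admissible. A set of nominal total $u$ has true total in $[u,u+3\eta]$. A set of nominal total $v$ has true total in $[v,v+5\eta]$. These ranges lie in $[\alpha\tau,\alpha E)$ for $\alpha\in J_1$ and $\alpha\in J_2$, respectively.

A cooperative equilibrium would have total at least $\alpha E$. As $7\eta<1$, its nominal total would be at least $u$ or $v$, respectively. It would then have a proper prefix with total at least $\alpha\tau$, contradicting (1).

*For some small $\eta$, no $H_N$ contains $J$.* Suppose otherwise, and let $\eta\to0$. The length of $J_1$ stays away from $0$, so $N$ stays bounded. Passing to a subsequence, we obtain fixed integers $N,i,j$ with

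$$\frac iN<\frac uK,\qquad\frac jN\le\frac vK,\qquad\frac i{N-1}\ge\frac u{K-1},\qquad\frac j{N-1}\ge\frac v{K-1}.$$

The first two inequalities give $i+j<N$, and the last two give $i+j\ge N-1$. So the last two are equalities. Since $\gcd(u,K-1)=1$, it follows that $N\ge K$. But then

$$\frac iN=\frac u{K-1}\cdot\frac{N-1}N\ge\frac uK,$$

a contradiction. Fix such an $\eta$.

*Finitely many shares suffice.* Let $\ell$ be the length of $J_1$, and let $\theta=\max J_1<1/2$. For each $N$ with $2\le N\le2/\ell$, choose a rational point of $J\setminus H_N$. One exists because all endpoints are rational. Let $Q$ be a large common multiple of their denominators, and put $A=J\cap Q^{-1}\mathbb Z$.

Suppose $A\subseteq H_N$. For $\alpha\in A$, the condition that $N\alpha$ has fractional part in $(0,\alpha)$ is invariant under $N\mapsto N+Q$ and $N\mapsto1-N$. It fails for $N=1$. So we may assume $2\le N\le(Q+1)/2$.

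The numbers $N\alpha$ for $\alpha\in A\cap J_1$ have fractional parts below $\theta$. For large $Q$, they advance in steps $N/Q<1-\theta$, so they all have the same integer part. They also span a length of at least $N\ell/2$. Hence $N<2/\ell$, and $A$ contains the point chosen outside $H_N$, a contradiction. ∎

## 5 Interventions

We now consider how a sponsor can find the surviving equilibrium, and whether other forms of support can be safe.

### 5.1 Finding Cooperation under a Match

The preceding proofs start from an equilibrium $S$ at rate $0$, which is NP-hard to find [4]. Algorithm 1 does not need $S$.

**Algorithm 1.** *Input:* a game and an admissible rate $\rho>0$ with share $\alpha$.

For each agent $i$:

1. List $K_i=\{k:l_k\le l_i<\tau+e_k\}$ in order as $k_1,\dots,k_s$. Divide $[\alpha\tau,\alpha l_i)$ into $\lceil1/\rho\rceil$ equal cells. Set $\mathcal F=\{\emptyset\}$.
2. For $t=1,\dots,s$:
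   - (a) For each $A\in\mathcal F$, form $\hat A$ by adding $k_t,k_{t+1},\dots$ until the total reaches $\alpha\tau$. Discard $A$ if it never does. If $e(\hat A)\ge\alpha l_i$, return $\hat A$.
   - (b) Group the remaining sets $A$ by the last agent of $\hat A$ and the cell containing $e(\hat A)$. In each group, keep only one set of least total and one of greatest total.
   - (c) For each kept $A$, also insert $A\cup\{k_t\}$ into $\mathcal F$ if its total is below $\alpha\tau$.

**Theorem 5.1.** *Algorithm 1 uses $O(n^4\lceil1/\rho\rceil)$ arithmetic operations, and any set it returns is a cooperative equilibrium at rate $\rho$. It returns a set whenever some cooperative equilibrium at rate $0$ is not broken by $\alpha$. In particular, it succeeds for every cooperative game and every admissible positive integer rate.*

*Proof.* The family $\mathcal F$ never has more than $4n\lceil1/\rho\rceil$ members, which gives the running time. Every member has total below $\alpha\tau$. A returned set is a subset of $K_i$ with total at least $\alpha l_i$, and it falls below $\alpha\tau$ without its smallest member. So it satisfies (1).

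Suppose $T\subseteq S$ is a cooperative equilibrium at share $\alpha$. Choose $i\in T$ with largest $l_i$. Then $T\subseteq K_i$ by (2). We claim that, unless the algorithm has returned, round $t$ for this $i$ starts with some $A\in\mathcal F$ and some nonempty $B\subseteq\{k_t,\dots,k_s\}$ satisfying

$$\alpha l_i\le e(A)+e(B)<\alpha\tau+\min_{k\in B}e_k.\tag{6}$$

Initially, take $A=\emptyset$ and $B=T$. Step (a) never discards a set satisfying (6).

Put $d_i=l_i-\tau$. All endowments in $K_i$ exceed $d_i$. For fixed $B$, the values of $e(A)$ allowed by (6) therefore form an interval of length greater than $(1-\alpha)d_i$. Totals within a group differ by at most $\rho\alpha d_i=(1-\alpha)d_i$. Hence one of the two extremes of the group of $A$ also satisfies (6), and we replace $A$ by it.

If $B=\{k_t\}$, step (a) would have returned. Otherwise, move $k_t$ from $B$ to $A$ if it belongs to $B$. By (6), the resulting $A$ has total below $\alpha\tau$, so the claim holds for the next round. It cannot hold after round $s$, so the algorithm returns. The last assertion follows from Theorem 3.3. ∎

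For any safe menu in Theorem 3.5 or Corollary 4.2 whose rates are admissible, Theorems 3.3 and 4.1 show that some share does not break $S$. Running Algorithm 1 on each rate therefore finds both a harmless rate and an equilibrium.

### 5.2 External Investment and Capped Matches

Fix $\tau$. A *schedule* is a strictly increasing Lipschitz function $f$ on $[0,\infty)$ with $f(x)\ge x$ and $f(0)<\tau$. It replaces $(1+\rho)e(T)$ by $f(e(T))$ in the utilities and in the condition for success. Call $f$ *safe for small reward levels* if, for some $\varepsilon>0$, every cooperative game with threshold $\tau$ and all $m_i\le\varepsilon$ has a cooperative equilibrium under $f$.

**Theorem 5.2.** *A schedule $f$ is safe for small reward levels if and only if there is a positive integer $k$ such that $f(\tau/k)=\tau$ and $f(x)\ge kx$ on a right neighborhood of $\tau/k$.*

*Proof.* Let $x^*=f^{-1}(\tau)$. We may take $\varepsilon$ below the reciprocal of the Lipschitz constant, so that only pivotal agents want to contribute. A nonempty $T$ is then a cooperative equilibrium exactly when $e(T)-e_i<x^*$ and $f(e(T))\ge l_i$ for all $i\in T$.

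Suppose $k$ exists, and take $\varepsilon<1/(2k)$. Theorem 3.3 gives a nonempty $T\subseteq S$ with $l_i/k\le e(T)<\tau/k+e_i$ for all $i\in T$. By (2), $e_i\le\varepsilon E<\varepsilon(\tau+e_i)$, so $e_i<2\varepsilon\tau$. For small $\varepsilon$, it follows that $f(e(T))\ge ke(T)\ge l_i$, as required.

Conversely, suppose $f$ is safe for small reward levels. For small $e>0$, take $N=\lceil\tau/e\rceil$ agents with endowment $e$ and reward level $1/N$. This game is cooperative. Under $f$, a cooperative equilibrium must have $\lceil x^*/e\rceil$ members, so

$$f\big(e\lceil x^*/e\rceil\big)\ge e\lceil\tau/e\rceil.$$

Taking $e=x^*/j$ shows that $j\tau/x^*$ is an integer for every large integer $j$. Hence $k=\tau/x^*$ is an integer. Now fix a large $j$ and take $e=x/j$, with $x$ slightly above $x^*$. The two ceilings equal $j$ and $kj$, which gives $f(x)\ge kx$. ∎

For example, an external investment $0<\delta<\tau$ is never safe, even when combined with an uncapped match. For $f(x)=(1+\rho)x+\delta$, the equation $f(\tau/k)=\tau$ forces the slope below $k$. Likewise, a 1-to-1 match capped at exactly $\tau/2$ is unsafe, while any larger cap is safe for small reward levels.

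## 6 Discussion and Conclusion

Within the budget constraint, a sponsor can offer an integer match without destroying the possibility of cooperation, whatever the endowments and reward levels. No other rate has this property. For rates of at least $1$, identical agents already exhibit every finite combination of harmful rates, and this is false for any lower cutoff.

We have not characterized the safe menus that have three or more rates and include a rate below $1$. Theorem 4.7 shows that any such characterization must account for unequal endowments. Our guarantees also concern only the existence of a cooperative equilibrium. It remains open whether agents who revise their pledges one at a time will reach it.
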